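# A Short Proof of the Approximation Guarantee for Nested Logit Pricing with Price Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit pricing under the nested logit model when the dissimilarity parameters lie in $(0,1]$ and each price is confined to a bounded nonnegative interval. Rayfield, Rusmevichientong and Topaloglu show that a linear program with size of order $1/\rho$ yields a $(1+\rho)$-approximate solution, whether the assortment is fixed or chosen along with the prices. We give one short proof for both variants. It rounds prices upward and keeps one candidate among those with nearly equal total preference weight. It uses no derivatives, convexity or structure of optimal assortments. Our bound on the number of constraints matches the earlier one for a fixed assortment. For the joint problem, it is smaller by a factor of the number of products in a nest. Building the linear program takes time quadratic in $1/\rho$, and a separate short argument makes this dependence linear.

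## 1 Introduction

A firm that raises the price of one product sends some of its customers to other products, and mostly to similar ones. The nested logit model describes this behavior by grouping similar products into nests. When prices are unrestricted, first order conditions reveal a great deal about the best prices under this model. When each price must stay within its own interval, the scalar problems that arise can have several local maxima, and it may be profitable to withdraw some products altogether.

Rayfield et al. (2015) resolve these difficulties for two variants of the problem. In the first, all products are offered and only the prices are chosen. In the second, the firm also selects the assortment. Suppose that there are $m$ nests with $n$ products each, the dissimilarity parameters lie in $(0,1]$, and the price bounds are finite and nonnegative. Let $\sigma$ be the largest ratio between two attainable preference weights in the same nest, and for $\rho>0$ put

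$$K = 1+\frac{\log(n\sigma)}{\log(1+\rho)}.$$

Their main result is that a $(1+\rho)$-approximate solution can be obtained from a linear program with $1+m$ variables. This program has $O(mnK)$ constraints in the first variant and $O(mn^2K)$ in the second. In this paper, we give a simpler proof of this result.

**Main Results and Contributions.** Under the same assumptions, we show that at most $1+3mnK$ constraints suffice in both variants (Theorem 4). A nest affects the expected revenue only through two sums, namely its total preference weight and its total of price times preference weight. The earlier proof studies the largest value of the second sum under a budget on the first. It then looks for a grid of budgets on which this value changes slowly. This requires a nonlinear knapsack problem, an analysis of its Lagrange multiplier, a partition of the budgets according to the active price bounds, and a shifted geometric grid for each part. The second variant also requires a theorem on the form of optimal assortments.

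Our observation is that all of these steps can be skipped if we tolerate a small relative error in both sums. We may then merge two candidates whenever their total weights are close, no matter how far apart their revenues are, because we keep the one with the larger revenue. Leaving a product out is just one more option for that product, so the second variant needs no separate argument.

This construction takes $O(mn^2K^2)$ operations, whereas the earlier method solves a number of nonlinear knapsack problems that is linear in $K$. To show that nothing has to be lost here, we also give candidates in closed form that take $O(mn^2K)$ operations in both variants (Theorem 6). The proof of the main result does not depend on this addition. We do not revisit the separate upper bound linear program or the computational experiments of Rayfield et al. (2015).

**Related Literature.** The closest work is Rayfield et al. (2015), and the tools that we use in place of theirs are known. The linear program that combines candidates across nests comes from Davis et al. (2014) and Gallego and Topaloglu (2014), and Rayfield et al. (2015) use it as well. Thinning the states of a dynamic program goes back to the knapsack scheme of Ibarra and Kim (1975), and Woeginger (2000) treats the geometric version in general. Our candidate lists are approximate Pareto sets in the sense of Papadimitriou and Yannakakis (2000). Mittal and Schulz (2013) use such sets for logit assortment problems. Désir et al. (2022) and Segev (2022) give dynamic programming schemes for capacitated nested logit assortment problems with fixed prices. Our contribution is to show that these tools alone give the theorem for bounded continuous prices, with no increase in the order of the size of the linear program.

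On the pricing side, Li and Huh (2011) and Gallego and Wang (2014) characterize optimal prices without bounds through markups. Section 5 uses a truncated version of these markups, which also appears, in terms of preference weights, in Rayfield et al. (2015). Gallego and Topaloglu (2014) allow finitely many price levels for each product. More recently, Pham and Mai (2026a,b) handle constraints that couple different prices, using piecewise linear approximation and branch and bound.

**Organization.** Section 2 sets up both variants in a common notation. Section 3 reduces them to finding short lists of candidates. Section 4 builds the lists and proves the main result. Section 5 gives the faster construction, and Section 6 concludes.

## 2 Problem Formulation

The nests are $M=\{1,\ldots,m\}$ and the products in each nest are $N=\{1,\ldots,n\}$. Nest $i$ has dissimilarity parameter $\gamma_i\in(0,1]$. The price of product $j$ in nest $i$ must lie in $[l_{ij},u_{ij}]$, where $0\le l_{ij}\le u_{ij}<\infty$. At price $p$, its preference weight is

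$$w_{ij}(p)=\exp(\alpha_{ij}-\beta_{ij}\,p).$$

We take $\beta_{ij}>0$. This loses nothing, since a product with $\beta_{ij}=0$ can have its price fixed at $u_{ij}$, after which any positive $\beta_{ij}$ describes it with a suitable $\alpha_{ij}$. The parameter $\sigma$ in the definition of $K$ is

$$\sigma=\max_{i\in M}\ \frac{\max_{j\in N}w_{ij}(l_{ij})}{\min_{j\in N}w_{ij}(u_{ij})}.$$

An *offer* $a$ in nest $i$ consists of a set $S\subseteq N$ and a price $p_j\in[l_{ij},u_{ij}]$ for each $j\in S$. In the first variant, an offer is *feasible* when $S=N$. In the second variant, every offer is feasible. The two sums associated with an offer are

$$W_i(a)=\sum_{j\in S}w_{ij}(p_j),\qquad G_i(a)=\sum_{j\in S}p_j\,w_{ij}(p_j).$$

We write $V_i(a)=W_i(a)^{\gamma_i}$ and $H_i(a)=G_i(a)/W_i(a)^{1-\gamma_i}$, with both equal to zero for the empty offer.

Given offers $\boldsymbol a=(a_1,\ldots,a_m)$, a customer selects nest $i$ with probability $V_i(a_i)/(1+\sum_{k\in M}V_k(a_k))$. She then buys an offered product in this nest with probability proportional to its weight. The expected revenue is therefore

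$$\Pi(\boldsymbol a)=\frac{\sum_{i\in M}H_i(a_i)}{1+\sum_{i\in M}V_i(a_i)}. \tag{1}$$

We let $Z^*$ be the maximum of $\Pi$ over feasible offers. It is attained because there are finitely many assortments and the price intervals are compact. We seek feasible offers with $(1+\rho)\,\Pi(\boldsymbol a)\ge Z^*$. In counting operations, we charge one unit for each real arithmetic operation, comparison, exponential, logarithm and rounding to an integer.

## 3 Approximation Framework

In this section, we suppose that each nest $i$ comes with a nonempty finite list $\mathcal C_i$ of feasible offers. We show how to pick the best combination from these lists, and then identify when this combination is nearly optimal. Let $h_i(a,z)=H_i(a)-z\,V_i(a)$, and consider the linear program

$$\min\Big\{z\ :\ z\ge\sum_{i\in M}x_i,\quad x_i\ge h_i(a,z)\quad\forall\,a\in\mathcal C_i,\ i\in M\Big\} \tag{2}$$

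in the variables $z,x_1,\ldots,x_m$. The next lemma is standard, and we include its proof.

**Lemma 1 (Combining Nests).** *The optimal value $\hat z$ of (2) is the maximum of $\Pi$ over $\mathcal C_1\times\cdots\times\mathcal C_m$. If $\hat a_i$ maximizes $h_i(\cdot,\hat z)$ over $\mathcal C_i$ for each $i$, then $\Pi(\hat{\boldsymbol a})=\hat z$.*

*Proof.* By (1), for all $\boldsymbol a$ and $z$,

$$\sum_{i\in M}h_i(a_i,z)-z=\Big(1+\sum_{i\in M}V_i(a_i)\Big)\big(\Pi(\boldsymbol a)-z\big). \tag{3}$$

A value $z$ extends to a feasible solution of (2) exactly when the left side of (3) is nonpositive for every combination $\boldsymbol a$ from the lists. Equivalently, $z\ge\Pi(\boldsymbol a)$ for every such combination, which proves the first claim. At $z=\hat z$, the largest value of the left side is thus zero. Since $\hat{\boldsymbol a}$ attains this value, (3) gives $\Pi(\hat{\boldsymbol a})=\hat z$. □

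From now on, we fix $\epsilon=\frac13\log(1+\rho)$. For two offers in nest $i$, we say that $b$ *covers* $a$ if

$$W_i(b)\le e^{\epsilon}\,W_i(a)\qquad\text{and}\qquad G_i(b)\ge e^{-\epsilon}\,G_i(a).$$

**Lemma 2 (Covers).** *If $b_i$ covers $a_i$ for every $i\in M$, then $(1+\rho)\,\Pi(\boldsymbol b)\ge\Pi(\boldsymbol a)$.*

*Proof.* Both $\gamma_i$ and $1-\gamma_i$ lie in $[0,1]$, so $V_i(b_i)\le e^{\epsilon}V_i(a_i)$ and $H_i(b_i)\ge e^{-2\epsilon}H_i(a_i)$. The latter inequality is trivial if $G_i(a_i)=0$, and otherwise both offers are nonempty. Passing from $\boldsymbol a$ to $\boldsymbol b$ thus multiplies the numerator of (1) by at least $e^{-2\epsilon}$ and the denominator by at most $e^{\epsilon}$. The result follows from $e^{3\epsilon}=1+\rho$. □

## 4 List Construction

In this section, we build a short list for each nest that contains a cover of every feasible offer. We then assemble the approximation method.

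### 4.1 Rounding and Thinning

We restrict product $j$ in nest $i$ to the prices

$$P_{ij}=\{u_{ij}-k\,\epsilon/\beta_{ij}:k=0,1,2,\ldots\}\cap[l_{ij},u_{ij}].$$

Since $\beta_{ij}(u_{ij}-l_{ij})\le\log\sigma$, we have $|P_{ij}|\le1+(\log\sigma)/\epsilon$. Rounding a price $p\in[l_{ij},u_{ij}]$ up to $P_{ij}$ raises it by at most $\epsilon/\beta_{ij}$. Moreover, every $q\in[p,\,p+\epsilon/\beta_{ij}]$ satisfies

$$w_{ij}(q)\le w_{ij}(p)\qquad\text{and}\qquad q\,w_{ij}(q)\ge e^{-\epsilon}\,p\,w_{ij}(p). \tag{4}$$

Let $\mathcal C_i^0$ contain only the empty offer. For $j=1,\ldots,n$, we obtain $\mathcal C_i^j$ from $\mathcal C_i^{j-1}$ as follows.

- *Extend.* Form every offer obtained by adding product $j$, at a price in $P_{ij}$, to a member of $\mathcal C_i^{j-1}$. In the second variant, also include the members of $\mathcal C_i^{j-1}$ unchanged.
- *Thin.* Group these offers by the integer $\lfloor(n/\epsilon)\log W_i(\cdot)\rfloor$, with the empty offer in a group of its own. From each group, keep one offer with the largest $G_i(\cdot)$.

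**Lemma 3 (Short Lists).** *Each list $\mathcal C_i^j$ has at most $3nK$ members. The members of $\mathcal C_i^n$ are feasible, and every feasible offer in nest $i$ is covered by one of them.*

*Proof.* The total weights of any two nonempty offers in nest $i$ are within a factor of $n\sigma$. Hence there are at most $3+(n/\epsilon)\log(n\sigma)\le3nK$ groups. Feasibility holds by construction.

Fix a feasible offer $a$, and let $a^j$ be its restriction to products $1,\ldots,j$. We show by induction that some $b^j\in\mathcal C_i^j$ satisfies

$$W_i(b^j)\le e^{j\epsilon/n}\,W_i(a^j)\qquad\text{and}\qquad G_i(b^j)\ge e^{-\epsilon}\,G_i(a^j). \tag{5}$$

The empty offer works for $j=0$. Given $b^{j-1}$, if $a$ includes product $j$, then form $b$ by adding this product to $b^{j-1}$, with its price in $a$ rounded up to $P_{ij}$. Otherwise, we are in the second variant and we take $b=b^{j-1}$. In either case, $b$ is formed in the extension step. By (4) and the induction hypothesis,

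$$W_i(b)\le e^{(j-1)\epsilon/n}\,W_i(a^j)\qquad\text{and}\qquad G_i(b)\ge e^{-\epsilon}\,G_i(a^j).$$

Let $b^j$ be the offer kept from the group of $b$. Then $W_i(b^j)\le e^{\epsilon/n}\,W_i(b)$ and $G_i(b^j)\ge G_i(b)$, which gives (5). For $j=n$, (5) says that $b^n$ covers $a$. □

### 4.2 Approximation Method

The method has the same three steps for both variants.

**Step 1.** Build the list $\mathcal C_i=\mathcal C_i^n$ for each nest $i$.

**Step 2.** Solve (2) to obtain $\hat z$.

**Step 3.** For each nest $i$, return an offer $\hat a_i\in\mathcal C_i$ that maximizes $h_i(\cdot,\hat z)$.

**Theorem 4 (Approximation Guarantee).** *For either variant in Section 2 and any $\rho>0$, the method returns feasible offers with $(1+\rho)\,\Pi(\hat{\boldsymbol a})\ge Z^*$. Its linear program has $1+m$ variables and at most*

$$1+3mnK=O\Big(mn+mn\,\frac{\log(n\sigma)}{\log(1+\rho)}\Big)$$

*constraints. The work outside Step 2 takes $O(mn^2K^2)$ operations.*

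*Proof.* Let $\boldsymbol a^*$ be optimal. By Lemma 3, each $a_i^*$ is covered by some $b_i\in\mathcal C_i$. Lemmas 1 and 2 give

$$(1+\rho)\,\Pi(\hat{\boldsymbol a})\ge(1+\rho)\,\Pi(\boldsymbol b)\ge Z^*.$$

The number of constraints is $1+\sum_{i\in M}|\mathcal C_i|\le1+3mnK$. Each of the $mn$ extension steps forms $O(K)$ offers from each of $O(nK)$ offers. We store an offer through its two sums, its last decision and a pointer to its predecessor, and we store the groups in an array. Each new offer then costs $O(1)$ operations. □

This completes the proof of the main result. The same proof accommodates two extensions considered by Rayfield et al. (2015).

First, suppose that nest $i$ has a no purchase weight $w_{i0}\ge0$, so that $w_{i0}+W_i$ replaces $W_i$ in the definitions of $V_i$ and $H_i$. If $b$ covers $a$, then $w_{i0}+W_i(b)\le e^{\epsilon}(w_{i0}+W_i(a))$. Hence Lemma 2 and Theorem 4 hold with the same lists. They also hold if $w_{i0}$ is present only for nonempty offers, because any cover of the empty offer is empty.

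Second, suppose that the second variant allows at most $c_i$ products in nest $i$. We discard offers with too many products, and subdivide each group by the number of products offered. In the induction, $b^j$ then has as many products as $a^j$. The guarantee therefore holds with lists of size at most $3(1+c_i)\,nK$.

## 5 Candidates in Closed Form

In this section, we return to the model of Section 2, without the two extensions, and reduce the work of building the lists by a factor of $K$. For $\lambda\in\mathbb R\cup\{\infty\}$, let $a_i(\lambda)$ be the offer with prices

$$p_{ij}(\lambda)=\min\big\{\max\{\lambda+1/\beta_{ij},\,l_{ij}\},\,u_{ij}\big\}.$$

Its assortment is $N$ in the first variant and $\{j\in N:u_{ij}\ge\lambda\}$ in the second.

The next lemma joins the markup condition of Gallego and Wang (2014) to a condensed form of the exchange argument of Rayfield et al. (2015). The useful point is that the same number $\lambda$ determines both the prices and the assortment.

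**Lemma 5 (Markups).** *In either variant, for any $z\in\mathbb R$, some offer $a_i(\lambda)$ maximizes $h_i(\cdot,z)$ over the feasible offers in nest $i$.*

*Proof.* We drop the index $i$. Among the maximizers, take an offer $a$ whose assortment $S$ is largest. If $S$ is empty, then $a=a(\infty)$. Otherwise, put $W=W(a)$, $R=G(a)/W$ and $\lambda=\gamma z+(1-\gamma)R$. For $j\in S$,

$$\frac{\partial h(a,z)}{\partial p_j}=\beta_j\,w_j(p_j)\,W^{\gamma-1}\,(\lambda+1/\beta_j-p_j).$$

Thus $p_j<\lambda+1/\beta_j$ forces $p_j=u_j$, and $p_j>\lambda+1/\beta_j$ forces $p_j=l_j$. It follows that $p_j=p_j(\lambda)$, which settles the first variant.

In the second variant, comparison with the empty offer gives $h(a,z)=W^\gamma(R-z)\ge0$, so $z\le\lambda\le R$. Let $a'$ be a nonempty offer obtained from $a$ by adding or removing one product with price $q$, and let $d=W(a')-W$. Then

$$
\begin{aligned}
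(W+d)^{1-\gamma}\,h(a',z)&=W(R-z)+d\,(q-z)\\
&=(R-z)\big(\gamma W+(1-\gamma)(W+d)\big)+d\,(q-\lambda)\\
&\ge(W+d)^{1-\gamma}\,h(a,z)+d\,(q-\lambda),
\end{aligned}
$$

by the weighted inequality of arithmetic and geometric means.

If $j\notin S$ and $u_j\ge\lambda$, then adding $j$ at price $u_j$ gives a maximizer with a larger assortment. If $j\in S$ and $u_j<\lambda$, then $p_j<\lambda\le R$, so $j$ is not the only product in $S$, and removing it strictly increases $h$. Both cases contradict the choice of $a$. Hence $S=\{j:u_j\ge\lambda\}$. □

We now restrict $\lambda$ to the set

$$\Lambda_i=\{q-1/\beta_{ij}:q\in P_{ij},\ j\in N\}\ \cup\ \{u_{ij}:j\in N\}\ \cup\ \{\infty\}.$$

**Theorem 6 (Faster Construction).** *For either variant in Section 2, if Step 1 uses the lists $\mathcal C_i=\{a_i(\lambda):\lambda\in\Lambda_i\}$, then Theorem 4 holds with $O(mn^2K)$ operations in place of $O(mn^2K^2)$.*

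*Proof.* We have $|\Lambda_i|\le1+2n+n(\log\sigma)/\epsilon\le3nK$, and each offer takes $O(n)$ operations to evaluate.

At $z=Z^*$, the largest value of the left side of (3) over feasible offers is zero, and any maximizer is an optimal solution. By Lemma 5, some optimal solution therefore has the form $(a_1(\lambda_1),\ldots,a_m(\lambda_m))$. Let $\mu_i$ be the smallest element of $\Lambda_i$ with $\mu_i\ge\lambda_i$. By Lemmas 1 and 2, it is enough to show that $a_i(\mu_i)$ covers $a_i(\lambda_i)$.

The two offers have the same assortment, since every $u_{ij}$ belongs to $\Lambda_i$. Fix $j$, and let $q$ be $p_{ij}(\lambda_i)$ rounded up to $P_{ij}$. We claim that $p_{ij}(\mu_i)\le q$. This is clear if $q=u_{ij}$. Otherwise $p_{ij}(\lambda_i)<u_{ij}$, so $\lambda_i+1/\beta_{ij}\le p_{ij}(\lambda_i)\le q$. As $q-1/\beta_{ij}\in\Lambda_i$, we get $\mu_i\le q-1/\beta_{ij}$, and the claim follows. Thus

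$$p_{ij}(\lambda_i)\le p_{ij}(\mu_i)\le p_{ij}(\lambda_i)+\epsilon/\beta_{ij}.$$

Summing (4) over the offered products completes the proof. □

## 6 Conclusions

We derived the approximation guarantee for nested logit pricing with price bounds from one algebraic identity and one induction over the products. The argument treats fixed and variable assortments alike, and gives $O(mnK)$ constraints for both. The structure of optimal prices and assortments is needed only to build the linear program faster. It would be interesting to know how small the candidate lists can be as a function of $\rho$.
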